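# PARETO EFFICIENT SOLUTIONS OF PLANAR LOCATION PROBLEMS INVOLVING OVERLAPPING FORBIDDEN REGIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the complete sets of (strictly, weakly) Pareto efficient solutions of planar point-objective location problems whose forbidden regions may overlap. For the Euclidean norm and any closed feasible set, we describe these sets by reflections and by local minimizers of single objectives. For $m$ demand points and a feasible set bounded by $N$ segments and circular arcs, this leads to an $O(mN\log(mN))$ algorithm. In particular, $l$ arbitrary forbidden discs can be handled in time $O(ml\log(ml))$. This is optimal up to the logarithm, since we construct solution sets with $\Omega(ml)$ connected components. For every norm on the plane, we prove that $N$ disjoint path-connected pieces of a feasible set need to be compared in only $O(N\log N)$ pairs. For a fixed polyhedral norm and polygonal constraints with a fixed set of edge directions, we deduce that the efficient boundary points can be found in time $mN\log^{O(1)}(mN)$. The remaining solutions come from the unconstrained problem. If the dimension is part of the input, two overlapping Euclidean balls already make testing efficiency coNP-hard.

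**KEYWORDS:** Multi-objective optimization, Pareto efficiency, Forbidden regions, Location theory, Polyhedral norms, Computational geometry.

**MSC:** 90C29, 90B85, 90C26, 68U05

## 1. INTRODUCTION

Given demand points $\mathcal A=\{a^1,\dots,a^m\}\subseteq\mathbb R^2$, a norm $\|\cdot\|$ and a nonempty closed set $X\subseteq\mathbb R^2$, the point-objective location problem is

$$\begin{cases} g(x):=(\|x-a^1\|,\dots,\|x-a^m\|)\to\min\\ x\in X.\end{cases}\tag{$\mathcal{LP}_X$}$$

Its solutions are well understood when $X$ is the whole plane (Durier and Michelot [10]) or a convex set (Ndiaye and Michelot [16]). Puerto and Rodríguez-Chía [17] pointed to the need for a common geometrical description in the constrained case.

Much less is known for nonconvex $X$. Carrizosa et al. [7] characterized weak efficiency for the Euclidean norm and gave a construction for finite unions of polyhedra. Auger et al. [1] approximate Pareto sets over unions of convex sets by solving convex subproblems and filtering the results. For a finite set $X$, the problem is the spatial skyline problem, which Bhattacharya et al. [5] solve for the Euclidean norm in expected time $O((m+N)\log(m+N))$, where $N=\operatorname{card}X$.

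Our starting point is the work of Günther [11]. He proved that pairwise disjoint convex forbidden regions can be treated one at a time. Combining this with the penalization approach of [12] and results of Jourani, Michelot and Ndiaye [13], he described all solutions for pairwise disjoint Euclidean balls. Two problems remain. His formulas fail for overlapping balls [11, Ex. 5.1], and the planar problem with polyhedral norms and polyhedral forbidden balls is left for future work [11, Sec. 6].

We solve both problems in the plane, for all three efficiency concepts and without general position assumptions.

- For the Euclidean norm, Theorem 4.1 describes the solutions for every closed set $X$. Theorem 4.2 computes them in time $O(mN\log(mN))$ when $\operatorname{bd}X$ consists of $N$ vertices, segments and circular arcs.
- Theorem 4.3 shows that $l$ forbidden discs can produce $\Omega(ml)$ connected components. Hence the algorithm is optimal up to its logarithmic factor, and the additive bound of [5] does not carry over to forbidden regions.
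- For every norm on the plane, Theorem 3.1 reduces a problem on $N$ disjoint path-connected pieces to $O(N\log N)$ problems on two pieces, whatever the number of objectives.
- For fixed polyhedral norms, Theorem 5.1 and Corollary 5.1 reduce the problem of [11, Sec. 6], with overlaps allowed, to the known unconstrained one in time $ml\log^{O(1)}(ml)$.

Section 2 fixes the notation. Sections 3, 4 and 5 treat arbitrary norms, the Euclidean norm and polyhedral norms, respectively. Section 4 ends with a hardness result for unbounded dimension, and Section 6 lists open questions.

## 2. PRELIMINARIES

We write $I_n=\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean norm. Closed, half-open and open segments are denoted by $[x,y]$, $]x,y]$ and $]x,y[$. Inequalities between vectors are componentwise.

### 2.1. Solution concepts

Define three dominance relations by

$$\begin{aligned}
y\prec_S x&\iff g(y)\le g(x)\text{ and }y\ne x,\\
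y\prec_P x&\iff g(y)\le g(x)\text{ and }g(y)\ne g(x),\\
y\prec_W x&\iff g(y)<g(x).
\end{aligned}$$

Throughout, $\prec$ stands for any one of them, and we say that $y$ *dominates* $x$ if $y\prec x$. Let $E(X)$ be the set of points of $X$ not dominated by a point of $X$. For the three relations, $E(X)$ is $\operatorname{SEff}(X\mid g)$, $\operatorname{Eff}(X\mid g)$ and $\operatorname{WEff}(X\mid g)$, respectively.

The components of $g$ are convex, so

$$y\prec x\ \Longrightarrow\ p\prec x\quad\text{for all }p\in\,]x,y].\tag{2.1}$$

Consequently (compare [11, Lem. 2.4]),

$$E(X)=[X\cap E(\mathbb R^2)]\cup E_{\rm bd},\qquad E_{\rm bd}:=E(X)\cap\operatorname{bd}X.\tag{2.2}$$

The unconstrained set $E(\mathbb R^2)$ is known [10]. For the Euclidean norm it equals $\operatorname{conv}\mathcal A$. Our task is therefore to find $E_{\rm bd}$.

### 2.2. Feasible sets and model of computation

A closed set $X$ has *size* $N\ge2$ if $\operatorname{bd}X$ is a disjoint union of at most $N$ *cells*. A cell is a point (a *vertex*), or a bounded open segment or open circular arc (an *edge*) whose endpoints are vertices. We call $X$ *polygonal* if all edges are segments. The input is this planar subdivision, with each face marked feasible or forbidden.

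We count operations in the real RAM model, where algebraic operations of bounded degree take constant time. We use trapezoidal decompositions, point location and range trees [4]. We also use the plane sweep [3], which finds the $I$ intersection points of $n$ segments and circular arcs in time $O((n+I)\log n)$.

The complement of a union of $l$ open discs has size $O(l)$ and can be computed in time $O(l\log l)$ [2]. For $l$ open positive homothets of a fixed convex polygon, the size is $O(l)$ and the time is $O(l\log^2l)$ [14].

## 3. REDUCTION TO PAIRS OF PIECES

In this section the norm on $\mathbb R^2$ is arbitrary. The first lemma is a form of the known fact that homothetic planar convex sets are pseudo-discs. We include a proof that covers degenerate positions.

**Lemma 3.1.** *Let $B,B'$ be closed balls, $x,y\in B\setminus B'$ and $x',y'\in B'\setminus B$. Then $[x,y]\cap[x',y']=\emptyset$.*

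**Proof:** Suppose the segments share a point, which we take as the origin. It lies in $B\cap B'$, so it is not an endpoint. The segments are not collinear, because otherwise an endpoint of one would lie in the other. Thus $x,x',y,y'$ are, in this order, the vertices of a convex quadrilateral.

We may assume that the radius of $B$ is at least that of $B'$. Then the difference $\psi=s_B-s_{B'}$ of the support functions is a linear function plus a nonnegative multiple of the dual norm. In particular, $\psi$ is sublinear.

For each vertex $w$, choose $v_w$ such that $\langle v_w,w\rangle$ exceeds the maximum of $\langle v_w,\cdot\rangle$ on the ball not containing $w$. Then $\psi$ is positive at $v_x,v_y$ and negative at $v_{x'},v_{y'}$. Moreover, $w$ is the unique maximizer of $\langle v_w,\cdot\rangle$ on the quadrilateral. Hence the directions $v_x,v_{x'},v_y,v_{y'}$ are distinct and occur in this cyclic order.

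Therefore either $v_{x'}$ and $v_{y'}$ are opposite, or one of $v_x,v_y$ is a nonnegative combination of them. Both cases contradict sublinearity. $\square$

**Lemma 3.2.** *Let $y\prec x$, $y'\prec x'$ and $\{x,y\}\cap\{x',y'\}=\emptyset$. If $[x,y]$ meets $[x',y']$, then $y\prec x'$ or $y'\prec x$.*

**Proof:** We first show that, for intersecting segments,

$$g(y)\le g(x),\ \ g(y')\le g(x')\quad\Longrightarrow\quad g(y)\le g(x')\ \text{ or }\ g(y')\le g(x).\tag{3.1}$$

Otherwise $g_i(y)>g_i(x')$ and $g_j(y')>g_j(x)$ for some $i,j$. The ball with center $a^i$ and radius $g_i(x')$ contains $x',y'$ but neither $x$ nor $y$. The ball with center $a^j$ and radius $g_j(x)$ contains $x,y$ but neither $x'$ nor $y'$. This contradicts Lemma 3.1. So (3.1) holds, and it settles the case $\prec_S$.

For $\prec_P$, assume by symmetry that $g(y)\le g(x')$. If $g(y)\ne g(x')$, we are done. Otherwise $g(y')\le g(x')=g(y)\le g(x)$ and $g(y')\neq g(x')$, so $y'\prec_P x$.

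For $\prec_W$, let $p$ be a common point of the segments. If $p=x$, then $g(y)<g(x)\le g(x')$, and the case $p=x'$ is symmetric. Otherwise choose $\tilde x\in\,]x,p]$ and $\tilde x'\in\,]x',p]$ so close to $x$ and $x'$ that $g(y)<g(\tilde x)$ and $g(y')<g(\tilde x')$. By (3.1) and (2.1), either $g(y)\le g(\tilde x')<g(x')$ or $g(y')\le g(\tilde x)<g(x)$. $\square$

**Theorem 3.1.** *Let $C_1,\dots,C_N\subseteq\mathbb R^2$ be pairwise disjoint, nonempty and path-connected. There is a set $G$ of at most $6N(1+\ln N)$ ordered pairs of distinct indices with the following property. If $x\in C_i$ is dominated by a point of $\bigcup_{j\ne i}C_j$, then it is dominated by a point of some $C_j$ with $(i,j)\in G$.*

*In particular, for $X=\bigcup_iC_i$ we have*

$$E(X)=\bigcup_{i\in I_N}\Big[E(C_i)\cap\bigcap_{j:\,(i,j)\in G}E(C_i\cup C_j)\Big].$$

**Proof:** For $J\subseteq I_N$, define a graph $G_J$ with vertex set $J$. Join $i$ and $j$ if, possibly after exchanging them, some $x\in C_i$ is dominated by some $y\in C_j$ and by no point of any $C_k$ with $k\in J\setminus\{i,j\}$.

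We claim that $G_J$ is planar. Fix a base point in each piece. Draw the edge $ij$ as a path in $C_i$ from its base point to $x$, followed by $[x,y]$ and by a path in $C_j$ to its base point. By (2.1), the segment meets no $C_k$ with $k\in J\setminus\{i,j\}$. By Lemma 3.2, the segments belonging to two edges without a common vertex are disjoint. Hence the curves of any two such edges are disjoint.

These curves are compact, so this remains true after approximation by polygonal paths in general position. The Hanani–Tutte theorem [19] states that a graph is planar if it has a drawing in which any two edges without a common vertex cross an even number of times. Thus $G_J$ is planar and has at most $3\operatorname{card}J$ edges.

Now order $I_N$ uniformly at random. For each $i$ and each $x\in C_i$ dominated by a point of another piece, let $j\ne i$ be the first index such that a point of $C_j$ dominates $x$, and put $(i,j)$ into $G$. This set has the required property.

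To estimate its size, fix $r\in I_{N-1}$ and choose $i$ uniformly. Let $j$ be the $r$-th element of $I_N\setminus\{i\}$ in the random order, and let $J$ consist of $i$ and the first $r$ elements of that set. If $(i,j)\in G$, then $ij$ is an edge of $G_J$. Conditionally on $J$, the pair $\{i,j\}$ is uniformly distributed among the pairs in $J$. Hence

$$\Pr[(i,j)\in G]\le 3(r+1)\Big/\binom{r+1}{2}=\frac6r .$$

The expected size of $G$ is therefore at most $N\sum_{r<N}6/r\le6N(1+\ln N)$. $\square$

**Remark 3.1.** Planarity arguments of this kind are familiar for pseudo-discs; see Keszegh [15] and Raman and Ray [18]. The counting follows the sampling method of Clarkson and Shor [9]. The new ingredient is Lemma 3.2, which makes these methods applicable to Pareto dominance although each dominance region is an intersection of $m$ balls.

## 4. PROBLEMS INVOLVING THE EUCLIDEAN NORM

Let $\|\cdot\|=|\cdot|$, $K=\operatorname{conv}\mathcal A$ and $H(u)=\max_i\langle a^i,u\rangle$. If $K$ is a point, then $\prec_P$ equals $\prec_W$. When considering $\prec_P$, we may therefore assume that $K$ is not a point.

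### 4.1. Geometrical description

Choose unit vectors $u^1,\dots,u^{m'}$ in cyclic order, with $m'\le m+4$, such that consecutive vectors form an angle less than $\pi$. We require them to include the outer normals of all edges of $K$, and both normals if $K$ is a segment. If $\operatorname{int}K\ne\emptyset$, we take just these normals.

Let $\tau_k$ be the open cone spanned by $u^k$ and $u^{k+1}$, with indices read cyclically. There is a vertex $b^k$ of $K$ with $H=\langle b^k,\cdot\rangle$ on $\operatorname{cl}\tau_k$. Expanding squares, as in [5], gives for $x-y\in\operatorname{cl}\tau_k$

$$\max_i\big(|y-a^i|^2-|x-a^i|^2\big)=|y|^2-|x|^2+2H(x-y)=|y-b^k|^2-|x-b^k|^2.\tag{4.1}$$

If $x\neq y$ and $g(x)=g(y)$, then $\mathcal A$ lies on the bisector of $x$ and $y$. Unless $K$ is a point, this is impossible for $x-y\in\tau_k$. Hence, for $x-y\in\tau_k$,

$$y\prec x\iff\begin{cases}|y-b^k|\le|x-b^k|&\text{for }\prec_S\text{ and }\prec_P,\\ |y-b^k|<|x-b^k|&\text{for }\prec_W.\end{cases}\tag{4.2}$$

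Put $\delta_k(x)=\langle x,u^k\rangle-H(u^k)$. If $\delta_k(x)>0$, let

$$x^k=x-2\delta_k(x)u^k$$

be the mirror image of $x$ in the supporting line $\{\delta_k=0\}$ of $K$. We call $]x,x^k]$ the $k$-th *spoke* of $x$ and $]x,x^k[$ the $k$-th *open spoke*. Both are empty if $\delta_k(x)\le0$.

For $y=x-tu^k$ with $t>0$, the expression (4.1) equals $t(t-2\delta_k(x))$. So every point of an open spoke dominates $x$, and no point of this ray outside the spoke does. The endpoint $x^k$ dominates $x$ for $\prec_S$ and does not for $\prec_W$. For $\prec_P$, it dominates $x$ unless $\mathcal A$ lies on the mirror line.

**Theorem 4.1.** *Let $X\subseteq\mathbb R^2$ be any nonempty closed set. Let $L$ be the set of all local minimizers on $X$ of the functions $|\cdot-b|$, where $b$ is a vertex of $K$. Then, for $x\in X$, the following assertions hold:*

*1°. $x\in E(X)$ if and only if $x$ is dominated neither by a feasible point of one of its spokes nor by a point of $L$.*

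*2°. Let the demand points be non-collinear. Then $x$ is Pareto efficient if and only if no $y\in L\setminus\{x\}$ satisfies $g(y)\le g(x)$ and $]x,x^k]\cap X=\emptyset$ for every edge $k$ of $K$ with $\delta_k(x)>0$.*

**Proof:** In 1°, necessity is clear. For sufficiency, let $y\in X$ dominate $x$, and suppose that no feasible point of a spoke does. Then $x-y\in\tau_k$ for some $k$, and the open spokes of $x$ miss $X$. Write $\tau=\tau_k$, $b=b^k$ and $r=|x-b|$.

The part of $\operatorname{bd}(x-\tau)$ in the open disc with center $b$ and radius $r$ is the union of the open spokes with indices $k$ and $k+1$. Let $z$ minimize $|\cdot-b|$ on $X\cap(x-\operatorname{cl}\tau)$. If $|z-b|<r$, it follows that $z\in x-\tau$. Otherwise the minimum equals $r$, and we can take $z=y$.

In both cases $z$ minimizes $|\cdot-b|$ on $X\cap(x-\tau)$. Since $x-\tau$ is open, $z\in L$. By (4.2), $z\prec x$.

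Assertion 2° follows because $\prec_P$ equals $\prec_S$ for non-collinear demand points. $\square$

### 4.2. Computing the solution sets

Let $X$ have size $N$. Fix $k$ and write $\tau=\tau_k$, $b=b^k$. An edge is *concentric* if it lies on a circle with center $b$. Let $Y\subseteq X$ consist of

- the vertices of $X$;
- the point $b$, if it is feasible;
- the local minimizer of $|\cdot-b|$ on each non-concentric edge, if there is one.

Then $\operatorname{card}Y=O(N)$. Every local minimizer of $|\cdot-b|$ on $X$ belongs to $Y$ or to a concentric edge. We call $x\in\operatorname{bd}X$ *clear* if its open spokes with indices $k$ and $k+1$ miss $X$.

**Lemma 4.1.** *Let $x$ be clear and $r=|x-b|$.*

*1°. If $X\cap(x-\tau)$ contains a point at distance less than $r$ from $b$, then so does $Y\cap(x-\tau)$.*

*2°. Let $y\in X\cap(x-\tau)$ satisfy $|y-b|\le r$, and suppose that no point of $Y\cap(x-\tau)$ satisfies this inequality. Then $y$ lies on a concentric edge $\gamma$. Moreover, either $x\in\operatorname{cl}\gamma$, or both $x^k$ and $x^{k+1}$ are defined and feasible.*

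**Proof:** 1°. The proof of Theorem 4.1 gives a local minimizer $z\in x-\tau$ with $|z-b|<r$. If $z\notin Y$, it lies on a concentric edge $\gamma$. The connected set $\operatorname{cl}\gamma\subseteq X$ lies in the open disc of radius $r$ about $b$, so it misses $\operatorname{bd}(x-\tau)$. Hence the endpoints of $\gamma$ lie in $x-\tau$, and they belong to $Y$.

2°. By 1°, $|y-b|=r$ and $y$ is a local minimizer. Since $y\notin Y$, it lies on a concentric edge $\gamma$. The circle of radius $r$ about $b$ meets $x-\tau$ in the open arc

$$\{x-2\langle x-b,u\rangle u\ :\ u\in\tau,\ |u|=1,\ \langle x-b,u\rangle>0\}.$$

This arc contains $y$ and no vertex, so it is contained in $\gamma$. Either one of its ends is $x$, or its ends are $x^k$ and $x^{k+1}$. $\square$

Order $Y$ by increasing distance from $b$, breaking ties in a fixed way. Whenever $Y\cap(x-\tau)\neq\emptyset$, let $y(x)$ be the first point of this set. Put

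$$F=\{x\in\mathbb R^2: y(x)\text{ exists and }|y(x)-b|=|x-b|\}.$$

The next lemma is the reason why no term quadratic in $N$ appears.

**Lemma 4.2.** *Let $\mathcal C$ be a family of $O(N)$ pairwise disjoint open subarcs of edges, consisting of clear points and disjoint from $Y$. There are only $O(N)$ pairs $(c,y)\in\mathcal C\times Y$ such that $y=y(x)$ for some $x\in c\cap F$.*

**Proof:** Choose one point $x$ for each such pair. The chord $]x,y[$ lies in $x-\tau$ and in the open disc of radius $|x-b|$ about $b$. No point of $Y$ lies in both of these sets, because $x\in F$. By Lemma 4.1 (1°), the chord misses $X$.

Suppose that two chords $]x,y[$ and $]x',y'[$ meet in a point $p$. Then

$$x'-y=(x'-p)+(p-y)\in\tau,$$

and likewise $x-y'\in\tau$. So $y$ and $y'$ both belong to $Y\cap(x-\tau)$ and to $Y\cap(x'-\tau)$. Since $y$ is the first point of one set and $y'$ is the first point of the other, $y=y'$. The two chords then lie on one ray from $y$. As they miss $X$, we get $x=x'$.

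Thus the chords are pairwise disjoint. In each $c$, contract a compact subarc containing the chosen points. This gives a plane drawing of the simple bipartite graph formed by the pairs. The graph has $O(N)$ vertices, hence $O(N)$ edges. $\square$

**Theorem 4.2.** *Let $X$ have size $N$. For each of the three efficiency concepts,*

$$E(X)=(X\cap\operatorname{conv}\mathcal A)\cup E_{\rm bd},$$

*where $E_{\rm bd}$ consists of $O(mN)$ points, segments and circular arcs. These can be computed in time $O(mN\log(mN))$. For $l$ arbitrary forbidden open discs, the time is $O(ml\log(ml))$.*

**Proof:** Compute $K$ in time $O(m\log m)$. For each $k$, mark the following points $x\in\operatorname{bd}X$:

(a) those dominated by a feasible point of their $k$-th spoke;

(b) those in the closure of a concentric edge $\gamma$ that are dominated by some $y\in\gamma\cap(x-\tau)$;

(c) those that are clear and dominated by a point of $Y\cap(x-\tau)$.

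*Correctness.* Every marked point is dominated. Conversely, let $y\in X$ dominate $x\in\operatorname{bd}X$, and suppose that (a) marks $x$ for no index. Then $x-y\in\tau_k$ for some $k$, and $x$ is clear.

For $\prec_W$, Lemma 4.1 (1°) shows that (c) marks $x$. For the other two relations, Lemma 4.1 (2°) shows that (b) or (c) marks $x$, unless both $x^k$ and $x^{k+1}$ are feasible. In that case one of them would dominate $x$, since the two mirror lines have just one common point. This has been excluded. So the unmarked points form $E_{\rm bd}$.

It remains to show that, for each $k$, the marked points form $O(N)$ points and arcs that can be found in time $O(N\log N)$.

*Steps (a) and (b).* Compute the trapezoidal decomposition of $\operatorname{bd}X$ in direction $u^k$, after cutting edges where their tangent has this direction. It splits $\operatorname{bd}X$ into $O(N)$ points and subarcs. On each of them, the ray from $x$ in direction $-u^k$ either starts inside $X$, or first meets $X$ in one fixed cell, or never meets $X$.

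Comparing the first intersection with $x^k$ is an algebraic test of bounded degree, so it splits each subarc into $O(1)$ parts. This performs (a). Doing the same for $u^{k+1}$ represents the clear points by $O(N)$ points and a family $\mathcal C$ of $O(N)$ open arcs, which we cut at the points of $Y$. Step (b) takes constant time per edge.

*Step (c).* In the basis $u^k,u^{k+1}$, the sets $y+\tau$ are open quadrants. Insert them in the order of $Y$, keeping the staircase that bounds their union in a search tree.

If the insertion of $y$ removes $d_y$ corners, then $\{x:y(x)=y\}$ splits into $O(1+d_y)$ products of intervals. Each insertion creates $O(1)$ corners, so there are $O(N)$ such products in total. Each of them meets $F$ in $O(1)$ points and arcs of one circle. In time $O(N\log N)$ we thus obtain $F$ as a disjoint union of $O(N)$ points and arcs. We also obtain a point location structure that evaluates $y(x)$, and hence decides (c) for a given clear point, in time $O(\log N)$.

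Let $Z$ be the union of $F$, $Y$ and the mirror images of $Y$ in the lines $\{\delta_k=0\}$ and $\{\delta_{k+1}=0\}$. We claim that the outcome of (c) is locally constant on the clear points outside $Z$. Let $x$ be such a point.

If $|y-b|<|x-b|$ for some $y\in Y\cap(x-\tau)$, the same holds near $x$. Otherwise no $y\in Y\cap(x-\operatorname{cl}\tau)$ satisfies $|y-b|\le|x-b|$. Indeed, such a point in $x-\tau$ would give $x\in F$. Such a point in $\operatorname{bd}(x-\tau)$ would equal $x$, lie on an open spoke, or be a mirror image of $x$, and all three cases are excluded. Since $Y$ is finite, the absence of such a point persists near $x$. This proves the claim.

It therefore suffices to cut the arcs of $\mathcal C$ along $Z$ and to test one point of each resulting cell. A non-concentric arc meets a circle about $b$ at most twice. By Lemma 4.2, the non-concentric arcs of $\mathcal C$ meet $F$ in $O(N)$ points altogether. The concentric arcs only have to be cut at the $O(N)$ endpoints of the parts of $F$, and all arcs at the $O(N)$ remaining points of $Z$. A plane sweep finds all cuts in time $O(N\log N)$.

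Finally, we sort the $O(mN)$ endpoints of marked cells along the edges and report the unmarked cells. The statement on discs follows from Section 2.2. $\square$

### 4.3. A matching lower bound

**Theorem 4.3.** *For all $M,q\in\mathbb N$, there are $2M+3$ demand points and $2q$ forbidden open discs such that each of the three solution sets has at least $q(2M-1)$ connected components.*

**Proof:** For $|z|=1$ and $0<\kappa\le\frac14$, let

$$D(z,\kappa)=\{y:|y|^2-1+\kappa|y-z|^2<0\}.$$

This is the open disc with center $\kappa z/(1+\kappa)$ and radius $1/(1+\kappa)$. Its closure lies in the closed unit disc and meets the unit circle only in $z$. It contains $D_0=\{y:|y|<\frac35\}$.

Choose $q$ distinct points $z=(t,h)$ on the unit circle with $|t|\le\frac14$ and $h>0$. For each of them, put $\bar z=(t,-h)$ and forbid

$$D=D(z,h/4)\quad\text{and}\quad D'=D(\bar z,h/8).$$

Near $z$ the feasible set is the complement of $D$, and near $\bar z$ it is the complement of $D'$. For small $\varepsilon>0$, take the demand points

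$$a_k=\big(\varepsilon k,\ \varepsilon^2(\tfrac3{16}-k^2)\big)\quad(k\in\mathbb Z,\ |k|\le M),\qquad c^\pm=(\pm4,\,-8M\varepsilon).$$

Fix one of the points $z$. All estimates below refer to $\varepsilon\to0$ with $M$ and $q$ fixed.

For $|\sigma|\le M$, let $x=x(\sigma)$ be the point of $\operatorname{bd}D$ near $z$ with first coordinate $t+4h\varepsilon\sigma$. Consider a point $y\notin D'$ with

$$y=\bar z+O(\varepsilon),\qquad |y|^2=1+O(\varepsilon^2),\tag{4.3}$$

and write its first coordinate as $t+4h\varepsilon(\sigma-w)$. Then $w$ is bounded. The displacements $x-z$ and $y-\bar z$ are tangent to the unit circle up to $O(\varepsilon^2)$, so

$$|x-z|^2=16\varepsilon^2\sigma^2+O(\varepsilon^3),\qquad|y-\bar z|^2=16\varepsilon^2(\sigma-w)^2+O(\varepsilon^3).$$

The definitions of $D$ and $D'$ give

$$|y|^2-|x|^2\ge4h\varepsilon^2\big(\sigma^2-\tfrac12(\sigma-w)^2\big)+O(\varepsilon^3).$$

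Put $\Delta(a)=|y-a|^2-|x-a|^2=|y|^2-|x|^2+2\langle a,x-y\rangle$. We obtain

$$\frac{\Delta(a_k)}{4h\varepsilon^2}\ge\frac{(\sigma+w)^2}2-(k-w)^2+\frac3{16}+O(\varepsilon),\tag{4.4}$$

$$\Delta(c^\pm)=32h\varepsilon(\pm w-M)+O(\varepsilon^2).\tag{4.5}$$

Equality holds in (4.4) if $y\in\operatorname{bd}D'$.

*Case 1: $\sigma\in\mathbb Z+\frac12$ and $|\sigma|<M$.* Choose $y\in\operatorname{bd}D'$ near $\bar z$ with $w=-\sigma$. The right-hand side of (4.4) is at most $-\frac1{16}+O(\varepsilon)$, and (4.5) is negative for small $\varepsilon$. Thus $x(\sigma)$ is not weakly efficient.

*Case 2: $\sigma\in\mathbb Z$ and $|\sigma|<M$.* We show that $x=x(\sigma)$ is strictly efficient for small $\varepsilon$. Suppose that, along a sequence $\varepsilon\to0$, there are feasible points $y\ne x$ with $g(y)\le g(x)$.

Such a point lies in the lens bounded by the circles through $x$ with centers $c^\pm$. The tips of the lens are $x$ and its mirror image $x^*=\bar z+O(\varepsilon)$ in the line through $c^\pm$. The tangents at the tips enclose the lens in a quadrilateral with vertices $x,p^+,x^*,p^-$, where

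$$p^\pm\to\big(t\pm h^2/(4\pm t),\,0\big).$$

These limits have norm at most $\frac14+\frac4{15}<\frac35$. So, for some fixed $\eta>0$, the $\eta$-neighborhood of $[p^-,p^+]$ lies in $D_0$.

The triangle with vertices $x,p^-,p^+$ lies in $D\cup\{x\}$. Hence $y$ lies in the other triangle, and

$$y=\bar z+\lambda(p-\bar z)+O(\varepsilon)\quad\text{for some }p\in[p^-,p^+],\ \lambda\in[0,1].$$

By convexity, $D'$ contains the open disc of radius $\lambda\eta$ about $\bar z+\lambda(p-\bar z)$. Since $y\notin D'$, we get $\lambda=O(\varepsilon)$ and $y=\bar z+O(\varepsilon)$. Now $y\notin D'$ bounds $|y|^2-1$ from below by $-O(\varepsilon^2)$, and $\Delta(a_0)\le0$ bounds it from above by $O(\varepsilon^2)$. So (4.3) holds.

Pass to a subsequence with $w\to w^*$. By (4.5), $|w^*|\le M$. Let $k$ be an integer nearest to $w^*$. Then $|k|\le M$ and $|k-w^*|\le\frac12$. Since $\sigma$ is an integer, $|\sigma+w^*|\ge|k-w^*|$. The right-hand side of (4.4) therefore has a limit of at least $\frac3{16}-\frac18>0$. This contradicts $\Delta(a_k)\le0$.

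Finally, a neighborhood of $z$ misses $K$, so by (2.2) all solutions in it lie on $\operatorname{bd}D$. The $2M$ points of Case 1 bound $2M-1$ arcs, each containing a point of Case 2. The solutions on each of these arcs form a relatively open and closed subset of the solution set. Summing over the $q$ choices of $z$ proves the theorem. $\square$

### 4.4. Two overlapping balls in unbounded dimension

For pairwise disjoint balls, the formulas of [11, Th. 5.1] reduce testing efficiency to linear programming in every dimension. The following result shows that no polynomial test extends to overlapping balls unless P = NP. It uses the hardness of norm maximization over polytopes, due to Bodlaender et al. [6], for which we include a short reduction.

**Proposition 4.1.** *Let $e$ be the first unit vector of $\mathbb R^{1+n}$. Let $D_1,D_2$ be the open Euclidean balls having the segments $[0,\frac12e]$ and $[\frac27e,2e]$ as diameters, and let $X=\mathbb R^{1+n}\setminus(D_1\cup D_2)$. Given $n$ and rational demand points, deciding whether $0\in E(X)$ is coNP-hard for each of the three concepts.*

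**Proof:** The NP-complete problem PARTITION asks, for $c\in\mathbb N^n$, whether $\langle c,s\rangle=0$ for some $s\in\{\pm1\}^n$. Let

$$Q_0=\{v\in[-1,1]^n:|\langle c,v\rangle|\le\tfrac12\},\qquad \beta=\frac1{2\max_ic_i}.$$

For a yes-instance, $\max_{Q_0}|v|^2=n$. For a no-instance, let $v\in Q_0$ and let $s\in\{\pm1\}^n$ satisfy $s_iv_i=|v_i|$. Then

$$1\le|\langle c,s\rangle|\le\tfrac12+(\max_ic_i)\sum_i(1-|v_i|),$$

so $|v|^2\le\sum_i|v_i|\le n-\beta$.

Choose a rational $\theta>0$ of polynomial length with $\theta^2(n-\beta)<\frac94<\theta^2n$. Write $Q=\theta Q_0=\{v:\langle q^i,v\rangle\le1\text{ for all }i\in I_{2n+2}\}$, and take $a^i=\frac12(1,-q^i)$.

Apply the inversion $y\mapsto y/|y|^2=(z_0,v)$. The condition $g(y)\le g(0)$ becomes $z_0-\langle q^i,v\rangle\ge1$ for all $i$, and $y\notin D_1$ becomes $z_0\le2$. Together these conditions define the pyramid with apex $e$ and base $\{2\}\times Q$. The ball $D_2$ becomes the open ball with center $2e$ and radius $\frac32$.

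For a no-instance, this ball contains the pyramid, so $0$ is strictly efficient. For a yes-instance, an interior point of the pyramid lies outside the ball, so $0$ is not weakly efficient. $\square$

## 5. APPLICATION TO POLYHEDRAL NORMS

We return to the plane and fix a polyhedral norm $\|z\|=\max_{j\in I_k}\langle\nu^j,z\rangle$. Constants in this section may depend on this norm. Put

$$\rho_j(x)=\min_{i\in I_m}\big(g_i(x)+\langle\nu^j,a^i\rangle\big).$$

Then

$$g(y)\le g(x)\iff\langle\nu^j,y\rangle\le\rho_j(x)\quad\text{for all }j\in I_k,\tag{5.1}$$

and the same equivalence holds with strict inequalities. The relation $y\prec_Px$ means that (5.1) holds, but fails after exchanging $x$ and $y$. So each of the three relations is a Boolean combination of $O(1)$ linear inequalities in $x$, $y$, $\rho(x)$ and $\rho(y)$.

**Theorem 5.1.** *Let $X$ be polygonal of size $N$. For each of the three efficiency concepts, the following assertions hold:*

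*1°. $E_{\rm bd}$ consists of $O(mN\log(mN))$ points and segments.*

*2°. If the edge directions belong to a fixed finite set, then $E_{\rm bd}$ can be computed deterministically in time $O(mN\log^c(mN))$. Here $c$ and the implied constant depend only on the norm and on this set.*

**Proof:** *Subdivision.* Let $J_i(x)=\{j:\langle\nu^j,x-a^i\rangle=g_i(x)\}$. Cut each edge at the $O(m)$ points where some $J_i$ changes. Between consecutive cuts, functions $g_i$ with the same set $J_i$ differ by constants. Hence each $\rho_j$ is there a minimum of $O(1)$ affine functions, and $O(1)$ further cuts make all $\rho_j$ affine.

We move along the edge and keep these constants in search trees, one for each possible set $J_i$ and each $j$. This takes time $O(m\log(2m))$ per edge. We obtain a partition of $\operatorname{bd}X$ into $n=O(mN)$ points and open segments, again called cells.

*Local dominance.* Call $x\in\operatorname{bd}X$ *locally dominated* if $]x,y]\subseteq X$ for some $y\prec x$. If $x$ is dominated by $y\in X$ but is not locally dominated, then $]x,y]$ meets $\operatorname{bd}X$. By (2.1), $x$ is then dominated by a boundary point.

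Since $g$ is piecewise linear, local dominance depends only on the feasible directions $v$ at $x$ and the signs of the derivatives $\max_{j\in J_i(x)}\langle\nu^j,v\rangle$. It is thus constant on each cell. There are only $O(1)$ different sets $J_i(x)$, so it can be tested during the subdivision in constant time per cell and per incident edge. It remains to find the boundary points dominated by boundary points.

1°. Parametrize a segment $C$ as $x_C+tw$, where $w$ is a unit vector and $0<t<\ell_C$. On $C$ we have $\rho(x_C+tw)=\alpha_C+t\beta_C$, and each coordinate of $\beta_C$ is one of the numbers $\langle\nu^j,w\rangle$. Cells that are points are treated in the same way, without a parameter.

Let $D(C,C')$ be the set of parameters of points of $C$ dominated by a point of $C'$. By (5.1), it is the projection of a planar set defined by a Boolean combination of $O(1)$ linear inequalities. Hence it is a union of $O(1)$ intervals, possibly degenerate.

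Apply Theorem 3.1 to the $n$ cells. Call $(C,C')$ *selected* if it belongs to $G$ or if $C=C'$. For each $C$, the union of all sets $D(C,C')$ equals the union over the selected pairs. The selected sets have $O(n\log n)$ endpoints in total, which proves 1°.

2°. The algorithm does not compute $G$; only its analysis uses it. Call $(w,\beta_C)$ the *type* of $C$, with one additional type for points. There are $O(1)$ types. Let $\pi(C)=(x_C,\ell_C,\alpha_C)$. For $0\le t<\ell_C$, define

$$\begin{aligned}
\varphi_1(t,C,C')&=\sup\{t'\ge t:\ ]t,t'[\ \subseteq D(C,C')\},\\
\varphi_2(t,C,C')&=\inf\big((D(C,C')\,\cap\,]t,\ell_C[)\cup\{\ell_C\}\big).
\end{aligned}$$

Fix the types of $C$ and $C'$. The relation $t\in D(C,C')$ and the graphs of $\varphi_1,\varphi_2$ are then given by first-order formulas built from linear inequalities with fixed coefficients. Eliminate the quantifiers by the Fourier–Motzkin method. This splits the space of the variables $(t,\pi(C),\pi(C'))$ into $O(1)$ sets, each defined by $O(1)$ fixed weak or strict linear inequalities. On each of these sets, the relation has a constant truth value and $\varphi_1,\varphi_2$ are fixed affine functions.

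For given $(t,C)$, each inequality becomes a one-sided bound on a fixed linear form in $\pi(C')$. Each function becomes a constant plus a fixed linear form in $\pi(C')$. Thus the following three tasks reduce to $O(1)$ orthogonal range maximum queries in a fixed dimension:

- deciding whether $t\in\bigcup_{C'}D(C,C')$;
- computing $\max_{C'}\varphi_1(t,C,C')$;
- computing $\min_{C'}\varphi_2(t,C,C')$.

Range trees answer these queries in time $\log^{O(1)}n$ after preprocessing time $n\log^{O(1)}n$.

We now walk along each segment $C$, starting at $t=0$. If $\max_{C'}\varphi_1>t$, we jump to this value, and the open interval passed over is dominated. Otherwise we jump to $\min_{C'}\varphi_2>t$, and no point of the open interval passed over is dominated by a boundary point. Each point at which we land is tested separately.

Before a jump of the first kind, an interval immediately to the right of $t$ is covered by the selected sets. One selected set therefore contains such an interval, and the jump reaches or passes one of its endpoints to the right of $t$. A jump of the second kind ends at an endpoint of a selected set or at $\ell_C$. Hence there are $O(n\log n)$ jumps in total. $\square$

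Together with (2.2) and Section 2.2, this answers the question in [11, Sec. 6].

**Corollary 5.1.** *Fix two polyhedral norms $\eta$ and $\mu$ on $\mathbb R^2$. Let distances be measured by $\eta$, and let $X$ be the complement of $l$ open $\mu$-balls, which may overlap and have different radii. Then $E(X)=[X\cap E(\mathbb R^2)]\cup E_{\rm bd}$, and $E_{\rm bd}$ can be computed in time $ml\log^{O(1)}(2ml)$.*

The next example shows that Theorem 5.1 is sharp up to logarithmic factors.

**Example 5.1.** Take the Manhattan norm and $a^i=(i,i)$ for $i\in I_m$. Let $X$ be the union of the segments

$$S_j=\{(t,t+c_j):0\le t\le m+1\},\qquad c_j=\frac{j}{3q},\quad j=0,\dots,q.$$

For $i<m$, the function $g_i+g_{i+1}$ attains its minimum exactly on the square $[i,i+1]^2$. On this square, $g_i$ determines $g$. Hence the point $(i+\frac13,\,i+\frac13+c_j)$ is Pareto efficient. For $j\ge1$, however, we have $a^i\prec_P(i-c_j/2,\,i+c_j/2)$ and $a^i\in S_0$. So $\operatorname{Eff}(X\mid g)$ has at least $q(m-1)$ connected components, while $X$ has size $3(q+1)$.

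## 6. CONCLUSION

In the plane, disjointness of the forbidden regions is not needed for a geometrical description or for a fast exact algorithm. For the Euclidean norm, the solution sets with $m$ demand points and $l$ forbidden discs have worst-case complexity $\Theta(ml)$, and they can be computed within a logarithmic factor of this bound. For polyhedral norms, a nearly linear algorithm follows from the fact that few pairs of pieces have to be compared. In unbounded dimension, by contrast, two overlapping balls suffice for coNP-hardness.

Several questions remain. We do not know whether the logarithm in Theorem 3.1 is necessary, or whether the restriction on edge directions in Theorem 5.1 (2°) can be dropped. Example 5.1 uses parallel segments, so the homothetic balls of Corollary 5.1 might admit a smaller bound. Finally, the worst-case complexity for overlapping balls in $\mathbb R^3$ is not determined by our planarity arguments.
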